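# How Warm a Start Does an Arbitrary ReLU Need? Sharp Limits of Correlational Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of a ReLU with arbitrary bias under Gaussian marginals. Guo and Vijayaraghavan showed that efficient correlational statistical query (CSQ) algorithms cannot reach loss $O(\mathrm{OPT})+\varepsilon$. They proposed to find a direction with correlation $0.9$ by thresholded PCA, and then to refine it by a correlational method.

We determine what correlational refinement can achieve. From a start at angle $\theta$, the best loss in polynomial time is $\mathrm{OPT}^{(1+\cos^2\theta)/2}+\varepsilon$, up to lower-order factors. Hence no fixed correlation below one yields a constant factor. We find the whole tradeoff between angle, tolerance and approximation ratio. A constant factor becomes possible at tolerance $d^{-(1/4+o(1))\sin^2\theta\,\ln(1/\varepsilon)}$.

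We also show that thresholded PCA, followed by the best efficient CSQ algorithm, has approximation ratio $\Theta\big(\sqrt{\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)}\big)$. In particular, the proposed two-phase algorithm is not a constant-factor statistical query learner, and no other efficient correlational second phase makes it one.

**Keywords:** agnostic learning, biased ReLU, correlational queries, warm start

## 1 Introduction

A ReLU neuron is a function $x\mapsto\sigma(\langle x,v'\rangle+b')$, where $\sigma(z)=\max\{z,0\}$. We take $\|v'\|\le1$ and leave the bias unrestricted. For a distribution of $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $\mathbb E[y^2]\le1$, put
$$L(h)=\mathbb E[(y-h(x))^2],\qquad \mathrm{OPT}=\min_{h\text{ a ReLU}}L(h).$$
A learner has *ratio* $\alpha$ if its loss is at most $\alpha\cdot\mathrm{OPT}+\varepsilon$. Throughout, $\varepsilon$ is sufficiently small and $\ell=\ln(1/\varepsilon)$.

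When the bias is bounded, gradient methods have constant ratio [5, 2]. These are CSQ algorithms: they see the labels only through estimates of $\mathbb E[y\,q(x)]$. For arbitrary bias, Guo and Vijayaraghavan [11] proved that a CSQ algorithm of constant ratio needs exponentially many queries or tolerance $d^{-F(\varepsilon)}$, for an unspecified $F(\varepsilon)\to\infty$.

The algorithms of [11, 15, 8] therefore begin by thresholding the labels to get a warm start, and then switch to a gradient method. They ask for different starts. The analyses in [15, 8] use an angle of $O(1/\sqrt\ell)$. The analysis in [11] asks only for correlation $0.9$, and notes that its method stops working below about $0.74$. This suggests the following question.

*How warm must the start be, and what is the best that a correlational algorithm can do from a given angle?*

Call a unit vector $w$ a *$\theta$-warm start* if it is within angle $\theta$ of the direction of some optimal ReLU. The case $\theta=\pi/2$ amounts to having no warm start, since one of $\pm e_1$ qualifies. In the first two theorems, constants may depend on the fixed parameters.

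**Theorem 1.1 (Optimal exponent in polynomial time).** *Fix $\theta\in(0,\pi/2]$ and let $\kappa=\frac{\sin^2\theta}{1+\cos^2\theta}$. From a $\theta$-warm start, a CSQ algorithm with time and inverse tolerance $\mathrm{poly}(d,1/\varepsilon)$ attains ratio $O(\sqrt\ell\,\varepsilon^{-\kappa})$ and loss*
$$O\big(\sqrt\ell\cdot \mathrm{OPT}^{(1+\cos^2\theta)/2}\big)+\varepsilon .$$
*Conversely, fix $\eta\in(0,\kappa)$ and let $d\ge\varepsilon^{-C}$. To attain ratio $\varepsilon^{-\kappa+\eta}$, or loss $\mathrm{OPT}^{(1+\cos^2\theta)/2+\eta}+\varepsilon$, from a $\theta$-warm start, a CSQ algorithm needs $\exp(d^{\Omega(1)})$ queries or tolerance $d^{-\Omega(\ell)}$.*

Thus correlation $0.9$ yields the exponent $0.905$ and no better. Smaller tolerance helps, at a rate that we can compute. Define
$$\psi_\theta(r)=\frac{(1-r)\sin^2\theta}{2-(1-r)\sin^2\theta},\qquad \Gamma(\theta,\beta)=\sup_{0<r\le1}\big[\psi_\theta(r)+2\beta\ln r\big].$$
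Then $\Gamma(\theta,0)=\kappa$, and $\Gamma(\theta,\beta)>0$ exactly when $\beta<\frac14\sin^2\theta$.

**Theorem 1.2 (The full tradeoff).** *Fix $\theta\in(0,\pi/2]$ and $\beta,\eta>0$, and write $\Gamma=\Gamma(\theta,\beta)$. Consider CSQ algorithms with a $\theta$-warm start and tolerance $\varepsilon^4d^{-\beta\ell}$.*

1. *Ratio $\varepsilon^{-\Gamma-\eta}$ is attainable in time $d^{O(\ell)}$. If $\beta>\frac14\sin^2\theta$, so is ratio $O(1)$.*
2. *If $\eta<\Gamma$ and $d\ge\varepsilon^{-C}$, then ratio $\varepsilon^{-\Gamma+\eta}$ needs $\exp(d^{\Omega(1)})$ queries.*

At $\theta=\pi/2$, this identifies the best function $F$ in [11] as $(\frac14+o(1))\ln(1/\varepsilon)$. A warm start only multiplies it by $\sin^2\theta$. Next we let the angle shrink with $\varepsilon$.

**Theorem 1.3 (The angle needed for a constant ratio).** *For every $\theta\in(0,\pi/2]$, a CSQ algorithm attains an absolute constant ratio from a $\theta$-warm start, with time and inverse tolerance $\mathrm{poly}(1/\varepsilon)\,d^{O(1+\theta^2\ell)}$. Conversely, there are absolute constants $c,C>0$ with the following property. If $\theta^2\ell\ge C$, $1\le\alpha\le e^{c\theta^2\ell}$ and $d\ge(C\alpha\ell)^4$, then ratio $\alpha$ needs $\exp(d^{\Omega(1)})$ queries or tolerance $d^{-c\theta^2\ell}$.*

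So the angle $O(1/\sqrt\ell)$ used in [15, 8] is necessary in polynomial time.

In these lower bounds the noise is adapted to the warm start. One might hope that a start computed from the data escapes them. A *PCA query* names a measurable $T:\mathbb R\to[0,1]$ with $T(0)=0$ and receives an exact top eigenvector of $\mathbb E[T(y)xx^\top]$. Thresholded PCA is the case $T(y)=\mathbf 1\{|y|\ge y_0\}$.

**Theorem 1.4 (PCA with correlational queries).** *Thresholded PCA queries and CSQs attain ratio $O(\sqrt{\ell/\ln\ell})$, with time and inverse tolerance $\mathrm{poly}(d,1/\varepsilon)$. Conversely, let $1\le\alpha\le c\sqrt{\ell/\ln\ell}$ and $d\ge\ell^3$. Even with unlimited PCA queries, ratio $\alpha$ needs $\exp(d^{\Omega(1)})$ CSQs or tolerance $d^{-\Omega(\ell/\alpha^2)}$.*

Since $\ell/\alpha^2=\Omega(\ln\ell)$, this tolerance is superpolynomially small over the whole range of $\alpha$.

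Theorems 1.1 and 1.4 contradict the guarantees stated in [11] for reweighted projected gradient descent and for the complete algorithm, viewed as statistical query (SQ) algorithms. Section 2.2 traces the conflict to a sign error. The existence of a constant-factor SQ learner is not in doubt, since Zarifis, Wang, Diakonikolas and Diakonikolas [15] proved it independently. The separation between SQ and CSQ in [11] therefore stands. Appendix A discusses other work.

## 2 Warm-up and preliminaries

### 2.1 Preliminaries

Norms and inner products of functions are Gaussian $L^2$ ones. We write $\Phi$ for the Gaussian cdf, and $H_j$ and $H_I$ for the orthonormal Hermite polynomials in one and several variables.

A CSQ is a function $q$ with $\|q\|\le1$. The oracle may return any number within the tolerance of $\mathbb E[y\,q(x)]$. Our lower bounds allow adaptive, randomized algorithms that output any $h\in L^2$ and succeed with probability $2/3$. Our algorithms output a ReLU.

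We write a nonconstant ReLU as $a\,\sigma(\langle x,v\rangle+b)$ with $0<a\le1$ and *direction* $v$, a unit vector. A constant has every direction. For standard Gaussian $z$ and $B\ge1$, Mills' ratio gives
$$\Phi(-B)\asymp e^{-B^2/2}/B,\qquad \|\sigma(z-B)\|^2\asymp\Phi(-B)/B^2. \tag{1}$$
Both $\Phi(-B)$ and $\|\sigma(z-B)\|^2$ are at most $e^{-B^2/2}$ for all $B\ge0$.

We use Gaussian hypercontractivity [14, Ch. 11]. Let $U_\rho$ multiply the degree-$j$ Hermite component by $\rho^j$. Then $\|U_\rho F\|_{q}\le\|F\|_{q'}$ whenever $1\le q'\le q$ and $\rho^2(q-1)\le q'-1$.

**Degree away from the warm start.** Fix a unit vector $w$. Let $s=\langle x,w\rangle$, and let $x'\in\mathbb R^n$, $n=d-1$, be the part of $x$ orthogonal to $w$. Let $\Pi_k$ be the projection onto the closed span of the functions $H_i(s)H_I(x')$ with $|I|\le k$ and $i$ arbitrary. For $v$ at angle $\varphi\le\pi/2$ from $w$, write
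$$v=\cos\varphi\,w+\sin\varphi\,u,\qquad t=\langle x,u\rangle,\qquad z=\langle x,v\rangle.$$

**Lemma 2.1.** *Let $F\in L^2$, $m_j=\|(\Pi_j-\Pi_{j-1})F(z)\|^2$ and $r\in[0,1]$.*

*(a) If $F$ vanishes outside a set of measure $p$, then $\sum_jr^jm_j\le p^{\psi_\varphi(r)}\|F\|^2$. For $r>0$, it follows that $\|\Pi_kF(z)\|^2\le r^{-k}p^{\psi_\varphi(r)}\|F\|^2$.*

*(b) If $F(z)=\mathbf 1\{z+b\ge0\}$, then $\sum_jr^jm_j\ge\Phi(b)\,\Phi\big(b\sqrt{\psi_\varphi(r)}\big)$.*

*Proof.* Put $\rho=\cos^2\varphi+r\sin^2\varphi$, so that $\psi:=\psi_\varphi(r)=\frac{1-\rho}{1+\rho}$. The Hermite addition formula is
$$H_i(z)=\sum_j\tbinom ij^{1/2}\cos^{i-j}\!\varphi\,\sin^j\!\varphi\;H_{i-j}(s)H_j(t).$$
It gives $\sum_jr^jm_j=\sum_i\rho^i\langle F,H_i\rangle^2=\mathbb E[F(Z)F(Z')]$, where $Z'=\rho Z+\sqrt{1-\rho^2}N$ and $Z,N$ are independent standard Gaussians.

For (a), this quantity is $\|U_{\sqrt\rho}F\|^2\le\|F\|_{1+\rho}^2\le p^{\psi}\|F\|^2$, by hypercontractivity and Hölder's inequality. For (b), the events $Z\ge-b$ and $N\ge-b\sqrt\psi$ together imply $Z'\ge-b$. ∎

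**Lemma 2.2.** *(a) For unit vectors $v,\hat v$, we have $\|\sigma(\langle x,v\rangle+b)-\sigma(\langle x,\hat v\rangle+b)\|^2\le\Phi(b)\|v-\hat v\|^2$.*

*(b) Let $f=\sigma(\langle x,v\rangle-B)$ with $B\ge2$, and suppose $L(f)\le\|f\|^2/16$. Then every optimal ReLU has direction within angle $2/B$ of $v$.*

*Proof.* (a) Let $F=\sigma(\cdot+b)$ and $\rho=\langle v,\hat v\rangle$. The left side is
$$2\sum_i(1-\rho^i)\langle F,H_i\rangle^2\le2(1-\rho)\sum_i i\langle F,H_i\rangle^2=\|v-\hat v\|^2\|F'\|^2.$$

(b) Let $f^*$ be optimal, with direction $v^*$ at angle $\varphi$ from $v$. We have $\|f^*-f\|\le2\sqrt{L(f)}\le\|f\|/2$, so $\langle f,f^*\rangle\ge\frac{\sqrt3}2\|f\|\|f^*\|$.

If $\varphi\ge\pi/2$, monotonicity gives $\langle f,f^*\rangle\le\mathbb Ef\,\mathbb Ef^*\le\Phi(-B)^{1/2}\|f\|\|f^*\|$, a contradiction. Otherwise apply Lemma 2.1(a) with $w=v^*$ and $r=0$:
$$\tfrac34\le\|\Pi_0f\|^2/\|f\|^2\le e^{-B^2\sin^2\varphi/4}.$$
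This forces $\varphi\le2/B$. ∎

**Fact 2.3.** *Let $A_0e=\langle e,u\rangle g$ with $\|u\|=1$, and let $\|A-A_0\|_{\rm op}\le\delta$. A top right singular vector $\hat u$ of $A$ satisfies $\sin\angle(\hat u,u)\le2\delta/\|g\|$.*

*Proof.* Assume $\delta<\|g\|/2$. Write $\hat u=A^*\tilde g/\|A\|_{\rm op}$ with $\|\tilde g\|=1$. Its part orthogonal to $u$ has norm at most $\delta/(\|g\|-\delta)$. ∎

### 2.2 Challenges with a constant angle

Let $f=\sigma(z-B)$, where $v$ is at a fixed angle $\theta$ from $w$, and take the label
$$y=f-\Pi_1f .$$
Lemma 2.1(a) with $r=1/B^2$ gives $L(f)\le O(B^2)\,\Phi(-B)^{\kappa}\|f\|^2$. The noise is thus a vanishing fraction of the signal as $B\to\infty$.

On the other hand, $\mathbb E[y\,g(s)\,x']=0$ and $\mathbb E[y\,g(s)]=0$ for every $g\in L^2$. So every projected gradient at $w$ vanishes, however it is reweighted or conditioned in $s$. Moreover, no function of $s$ predicts better than zero.

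The population update of reweighted projected gradient descent in [11] has exactly this form, so it never leaves $w$. The error is in the proof of the noise bound, Lemma 3.5 of the arXiv version. In the notation used there, the conditioning event is $x_w\ge(\rho+\lambda-\lambda^2\rho)|b|$, but the integral is taken from $(\rho+\lambda+\lambda^2\rho)|b|$.

## 3 Algorithmic results

All our algorithms combine two subroutines.

> **Refine$(w,k)$**, for an integer $k\ge1$.
> 1. Query $H_i(s)H_I(x')$ for all $i\le\lceil\varepsilon^{-3}\rceil$ and $|I|\le k$, with tolerance $\varepsilon^4d^{-k/2}$.
> 2. Let $Y$ be the polynomial with the answers as its Hermite coefficients.
> 3. Return a top eigenvector $\hat u$ of $\mathbb E[\nabla_{x'}Y\,\nabla_{x'}Y^\top]$, and record the plane $\mathrm{span}(w,\hat u)$.
>
> **Fit.**
> 1. For each recorded plane, form an $\varepsilon^{3/2}$-net, in $L^2$, of the ReLUs $h$ with weight in that plane and $\|h\|\le2$.
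> 2. Estimate $\|h\|^2-2\mathbb E[yh]$ on these nets with tolerance $\varepsilon^4$, and return a minimizer.

Refine makes at most $2\varepsilon^{-3}d^k$ queries. Each net has size $\mathrm{poly}(1/\varepsilon)$. Indeed, $\sigma$ is Lipschitz, $\|h\|\le2$ forces $b'\le2$, and $b'\le-\sqrt{6\ell}$ forces $\|h\|\le\varepsilon^{3/2}$. A ReLU with $\|h\|>2$ is worse than zero. Hence Fit has loss at most $2L(h)+O(\varepsilon^3)$ for every ReLU $h$ with weight in a recorded plane.

Fix an optimal ReLU $f$ that witnesses the warm start. If $f$ is constant or $\|f\|^2\le\varepsilon/8$, Fit already has ratio $4$. By (1), we may therefore assume the following.

**Assumption 3.1.** $f=a\,\sigma(z+b)$ with $\|f\|^2>\varepsilon/8$ and $B:=\max\{0,-b\}\le\sqrt{2\ell}$.

Put $p=\Phi(b)$ and $\Delta=\sqrt{\mathrm{OPT}}+2\varepsilon^{3/2}$. Let $J$ be the random degree with
$$\mathbb P[J=j]=\|(\Pi_j-\Pi_{j-1})\mathbf 1\{z+b\ge0\}\|^2/p,$$
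and let $\mu_k=\mathbb P[J<k]$. Lemma 2.1(b) with $r=0$ gives
$$\mu_k\ge\mu_1\ge\Phi\big(-B\sqrt{\psi_\varphi(0)}\big)\ge\Phi(-B\sin\varphi). \tag{2}$$

### 3.1 One refinement step

**Lemma 3.2.** *Let $\varphi=\angle(w,v)\le\pi/2$ and $\hat u=\mathrm{Refine}(w,k)$. One of the vectors $\hat v=\cos\varphi\,w\pm\sin\varphi\,\hat u$ satisfies*
$$a^2p\,\|\hat v-v\|^2\le8k\Delta^2/\mu_k .$$

*Proof.* We may assume $\varphi>0$. The query errors have total square at most $\varepsilon^3$. The part of $f$ with degree above $\varepsilon^{-3}$ in $s$ has squared norm at most $\varepsilon^3\|\partial_sf\|^2\le\varepsilon^3$. Also $\|\mathbb E[y|x]-f\|^2\le\mathrm{OPT}$. Thus $\|Y-\Pi_kf\|\le\Delta$.

For $e\perp w$, let $Ae=\partial_eY$ and $A_0e=\partial_e\Pi_kf$. Then $A_0e=\langle e,u\rangle g$, where
$$g=a\sin\varphi\;\Pi_{k-1}\mathbf 1\{z+b\ge0\},\qquad\|g\|^2=a^2p\,\mu_k\sin^2\varphi.$$
Since $Y-\Pi_kf$ has degree at most $k$ in $x'$, we have $\|A-A_0\|_{\rm op}\le\sqrt k\,\Delta$. By Fact 2.3, one choice of sign gives $\|\pm\hat u-u\|^2\le8k\Delta^2/\|g\|^2$. Multiply by $\sin^2\varphi$. ∎

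By Lemma 2.2(a), and by comparison with zero, Refine followed by Fit has loss
$$O\big(\min\{k\Delta^2/\mu_k,\ \Delta^2+\|f\|^2\}\big). \tag{3}$$
For $k=O(\ell)$, (2) gives $k\varepsilon^3/\mu_k=o(\varepsilon)$, so the ratio is $O(k/\mu_k)$. The next lemma, proved in Appendix B, bounds $\mu_k$.

**Lemma 3.3.** *(a) Fix $\beta>0$. If $\varphi\le\theta$ and $k=\lfloor2\beta\ell\rfloor$, then $\ln(1/\mu_k)\le\Gamma(\theta,\beta)\,\ell+O_\beta(\ell^{2/3})$.*

*(b) For every $\gamma>1/4$ there is $c_\gamma>0$ such that $\mu_k\ge c_\gamma$ whenever $k\ge\max\{1,\gamma B^2\sin^2\varphi\}$.*

### 3.2 Reaching a constant ratio

We remove the factor $k$ in (3) by repeatedly halving the angle.

**Theorem 3.4.** *For $\gamma\in(\frac14,1]$, ratio $O_\gamma(1)$ is attainable from a $\theta$-warm start using Fit and $\mathrm{poly}(\ell)$ calls to Refine, each with $k\le1+2\gamma\ell\sin^2\theta$.*

*Proof.* First run Refine$(w,1)$. By (2) and (3), this handles $B<1$.

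Next, for each $\bar B\ge1$ of the form $2^{-i}\sqrt{2\ell}$, $i\ge0$, grow a tree with root $(w,\theta)$. At a node $(w',\theta')$, compute $\hat u=\mathrm{Refine}(w',k)$ with $k=\lceil\gamma\bar B^2\sin^2\theta'\rceil$. If $\bar B\sin\theta'>1$, add the five children
$$\big(\cos(j\theta'/2)\,w'+\sin(j\theta'/2)\,\hat u,\ \ \theta'/2\big),\qquad j=-2,\dots,2 .$$
The depth is $O(\ln\ell)$, so there are $\mathrm{poly}(\ell)$ nodes. Finish with Fit.

Let $B\ge1$ and $c_1=c_\gamma/4096$. If $\Delta^2\ge c_1a^2p/B^2$, then $\|f\|^2=O_\gamma(\Delta^2)$ by (1), and (3) finishes the proof.

Otherwise consider the tree with $B\le\bar B\le2B$. Call a node valid if $\angle(w',v)\le\theta'$. The root is valid. At a valid internal node, $k\le8B^2\theta'^2$ and $\mu_k\ge c_\gamma$. Lemma 3.2 gives $\|\hat v-v\|\le\theta'/8$, so $\angle(\hat v,v)\le\theta'/4$. Some child is within angle $\theta'/4$ of $\hat v$, and that child is valid.

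Hence there is a valid leaf. At this leaf $k=1$ and $\mu_1\ge\Phi(-1)$, so (3) applies. ∎

## 4 Lower bound for CSQ algorithms

In this section and the next, $B$ is defined by $\|\sigma(z-B)\|^2=V:=4\varepsilon$. By (1), $B^2=2\ell-O(\ln\ell)$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\alpha\ge1$, $\varphi\in(0,\pi/2]$, $r\in(0,1]$, $\zeta\in(0,\frac14]$ and an integer $k\ge0$ satisfy*
$$r^{-k}e^{-\psi_\varphi(r)B^2/2}\le\delta:=\frac1{480\alpha},\qquad d\ge(C\alpha\ell)^{1/\zeta}. \tag{4}$$
*There is a family of distributions with $\mathrm{OPT}\le\varepsilon/(4\alpha)$ and a common $(\varphi+2/B)$-warm start, on which every CSQ algorithm with loss below $2\varepsilon$ needs $\exp(d^\zeta)/20$ queries or tolerance below $d^{-(1/2-\zeta)(k+1)}$.*

The usual pairwise correlation argument gives only about $d^{-k/4}$, which would miss the threshold of Theorem 1.2 by a factor of two. We therefore perturb the labels so that they also have high Hermite degree as functions of the hidden direction.

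**The hard family.** For a unit vector $u\perp w$, expand
$$f_u=\sigma(s\cos\varphi+\langle u,x'\rangle\sin\varphi-B)=\sum_jc_j(s)H_j(\langle u,x'\rangle).$$
Lemma 2.1(a) and (4) give $\sum_{j\le k}\|c_j\|^2\le\delta V$. Also
$$\sum_jj\|c_j\|^2=\|\partial_uf_u\|^2\le\Phi(-B)=O(B^2V).$$
So there is $K=O(\alpha\ell)$ with $\sum_{j>K}\|c_j\|^2\le\delta V$.

Draw $g\sim\mathcal N(0,I_n)$, put $u=g/\|g\|$, and label $x$ by
$$y_g(x)=\sum_{k<j\le K}c_j(s)\,W_j(g,x'),\qquad W_j(g,x')=\sqrt{\frac{j!}{n^j}}\sum_{|I|=j}H_I(g)H_I(x').$$

**Lemma 4.2.** $\mathbb E_g\|y_g-f_u\|^2\le3\delta V$.

*Proof.* Let $R=\|g\|/\sqrt n$. Then $\mathbb ER^{2j}=\prod_{i<j}(1+2i/n)\in[1,e^{j^2/n}]$. By the addition formula,
$$\widetilde W_j:=R^jH_j(\langle u,x'\rangle)=\sqrt{\frac{j!}{n^j}}\sum_{|I|=j}\frac{g^I}{\sqrt{I!}}H_I(x').$$
The polynomial $g^I/\sqrt{I!}-H_I(g)$ has degree below $j$, so it is orthogonal to $H_I(g)$. Moreover $\mathbb E\|W_j\|^2=\frac{j!}{n^j}\binom{n+j-1}j\ge1$. Hence
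$$\mathbb E\|\widetilde W_j-W_j\|^2=\mathbb E\|\widetilde W_j\|^2-\mathbb E\|W_j\|^2\le e^{j^2/n}-1 .$$
We also have
$$\mathbb E\|\widetilde W_j-H_j(\langle u,\cdot\rangle)\|^2=\mathbb E(R^j-1)^2\le\mathbb E(R^{2j}-1)^2\le e^{4j^2/n}-1 .$$
For $j\le K$, these bounds give $\mathbb E\|W_j-H_j(\langle u,\cdot\rangle)\|^2=O(K^2/n)\le\delta$, because $d\ge(C\alpha\ell)^4$.

Terms of different degree in $x'$ are orthogonal. Each of the ranges $j\le k$, $k<j\le K$ and $j>K$ therefore contributes at most $\delta V$. ∎

**Lemma 4.3.** *Let $\tau=d^{-(1/2-\zeta)(k+1)}$. If $\|q\|\le1$, then $\mathbb P_g\big[|\langle y_g,q\rangle|>e\tau\sqrt V\big]\le\exp(-d^\zeta)$.*

*Proof.* Write $\langle y_g,q\rangle=\sum_{k<j\le K}X_j(g)$, where
$$X_j(g)=\sqrt{\frac{j!}{n^j}}\sum_{|I|=j}\langle c_jH_I,q\rangle\,H_I(g).$$
The polynomial $X_j$ has pure Hermite degree $j$. Bessel's inequality gives $\mathbb EX_j^2\le(K/n)^j\|c_j\|^2$.

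Put $m=d^\zeta$. By (4), $mK/n\le d^{2\zeta-1}$. Hypercontractivity in $g$ yields
$$\Big\|\sum_jX_j\Big\|_m^2\le\sum_j(m-1)^j\,\mathbb EX_j^2\le(mK/n)^{k+1}V\le\tau^2V .$$
Apply Markov's inequality to the $m$-th moment. ∎

*Proof of Theorem 4.1.* Call $g$ good if $\|y_g-f_u\|^2\le30\delta V=V/(16\alpha)$. By Lemma 4.2, $g$ is good with probability at least $0.9$. The family consists of the labels $y_g$ with $g$ good. Each member satisfies
$$\mathrm{OPT}\le\frac{\varepsilon}{4\alpha},\qquad \frac9{16}V\le\|y_g\|^2\le1.$$
By Lemma 2.2(b), $w$ is a $(\varphi+2/B)$-warm start.

Suppose an algorithm makes fewer than $\exp(d^\zeta)/20$ queries, of tolerance at least $\tau$. Let the oracle answer $0$ whenever it may. Fix the algorithm's random bits, and consider its queries and its output $h$ when every answer is $0$. None of these depend on $g$.

Apply Lemma 4.3 to these queries and, if $h\ne0$, to $h/\|h\|$. With probability at least $0.8$, $g$ is good and all these correlations have absolute value at most $e\tau\sqrt V\le\min\{\tau,\sqrt V/4\}$. In that case the oracle does answer $0$ throughout, and
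$$L(h)\ge\|y_g\|^2-V/16\ge V/2=2\varepsilon .$$
Averaging over the random bits, there is a good $g$ on which the algorithm fails with probability at least $0.8$. ∎

## 5 Lower bound for thresholded PCA

We now make PCA return the warm start to which the noise is adapted. We first cancel the low-degree part of the ReLU inside a box. We then add centered random labels on two small squares. These labels are invisible to CSQs, and they turn the top eigenvector to $w$ for every $T$ at once.

**Lemma 5.1.** *Let $\sqrt{12\ln B}/B\le\varphi\le1/20$, $k=\lfloor\varphi^2B^2/20\rfloor$ and $f=\sigma(s\cos\varphi+t\sin\varphi-B)$. There is a bounded label $y$, whose conditional law depends only on $(s,t)$, such that:*

1. *$\mathbb E(y-f)^2\le C_1\varphi V$, for an absolute constant $C_1\ge2$;*
2. *$G=\mathbb E[y|s,t]$ satisfies $\Pi_kG=0$;*
3. *$w$ is a top eigenvector of $\mathbb E[T(y)xx^\top]$ for every PCA query $T$, and is unique up to sign unless this matrix is zero.*

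*Proof.* **Step 1: the conditional mean.** Let $Q=[B/2,2B]\times[-B/4,B/4]$. Let $z'=t\cos\varphi-s\sin\varphi$, which is independent of $z$. The box $Q$ contains the set $\{B\le z\le3B/2,\ |z'|\le B/8\}$. Hence $\|f-f\mathbf 1_Q\|^2\le e^{-\Omega(B^2)}V\le V/B$.

Lemma 2.1(a) with $r=1/2$ gives
$$\|\Pi_kf\|^2\le2^ke^{-B^2\sin^2\varphi/8}V\le e^{-\varphi^2B^2/12}V\le V/B .$$
So $\|\Pi_k(f\mathbf 1_Q)\|^2\le4V/B$.

For $s\in[B/2,2B]$, let $P(s,\cdot)$ be the orthogonal projection of $f(s,\cdot)$ onto polynomials of degree at most $k$, under the Gaussian measure restricted to $[-B/4,B/4]$. Put $P=0$ for other $s$, and define
$$G=(f-P)\mathbf 1_Q .$$
Then $G$ is bounded and $\Pi_kG=0$.

Since $k\le B^2/8000$, Cauchy–Schwarz and hypercontractivity show that every polynomial $q$ of degree at most $k$ satisfies
$$\mathbb E[q(t)^2\mathbf 1\{|t|>B/4\}]\le3^k\sqrt2\,e^{-B^2/64}\|q\|^2\le\|q\|^2/2 .$$
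Thus $\|P\|\le\sqrt2\|P\mathbf 1_Q\|$. Also $\|P\mathbf 1_Q\|^2=\langle f\mathbf 1_Q,P\rangle=\langle\Pi_k(f\mathbf 1_Q),P\rangle$. Together these give $\|P\mathbf 1_Q\|^2\le8V/B$, and so $\|G-f\|^2=O(V/B)$.

Next, $|t|\le\varphi|z|+|z'|$ and $\mathbb E[f^2z]\le2BV$, so $\mathbb E[f^2|t|]=O(\varphi BV)$. It follows that
$$\mathbb E[G^2|st|]\le2B\Big(2\,\mathbb E[f^2|t|]+\frac B2\|P\mathbf 1_Q\|^2\Big)=O(\varphi B^2V). \tag{5}$$

**Step 2: the random labels.** Define finite measures on $\mathbb R$ by
$$\nu_\pm(A)=\mathbb E\big[(st)_\pm\,\mathbf 1_Q\,\mathbf 1\{G\in A\}\big],$$
where $(\cdot)_\pm$ are the positive and negative parts. Since $k\ge1$, we have $\mathbb E[G\,st]=0$. So $\nu_+$ and $\nu_-$ have the same first moment.

Let $\bar\nu$ be the image of $(\nu_++\nu_-)/2$ under $y\mapsto-y$, and put $\tilde\nu_\pm=\nu_\pm+\bar\nu$. Both $\tilde\nu_+$ and $\tilde\nu_-$ have first moment zero and mass at most $B^2e^{-B^2/8}$. Their second moments sum to $2\,\mathbb E[G^2|st|]$.

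Consider the squares
$$D_\pm=\{B/4\le s\le B/4+1,\ \ B/8\le\pm t\le B/8+1\}.$$
They are disjoint from $Q$, and $f$ vanishes on them. Let $\omega=\mathbb E[|st|\mathbf 1_{D_\pm}]$, which is the same for both signs. Then
$$\omega\ge\frac{B^2}{32}\,\mathbb P[D_\pm],\qquad\mathbb P[D_\pm]\ge e^{-5B^2/128-O(B)} .$$
Hence $\tilde\nu_\pm/\omega$ has mass less than one. Complete it to a probability law with an atom at $0$.

On $D_\mp$, draw $y$ from the completion of $\tilde\nu_\pm/\omega$, independently of the position. Elsewhere put $y=G$.

**Step 3: the three properties.** The random labels are centered, so $\mathbb E[y|s,t]=G$. This proves (2).

By (5), the loss of $f$ on the two squares is at most $\frac{32}{B^2}\cdot2\,\mathbb E[G^2|st|]=O(\varphi V)$. Since $1/B\le\varphi$, this proves (1).

For (3), the condition $T(0)=0$ gives
$$\mathbb E[T(y)\,st]=\int T\,d(\nu_+-\nu_-)+\int T\,d(\tilde\nu_--\tilde\nu_+)=0 .$$
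So $\mathbb E[T(y)xx^\top]$ is diagonal in any orthonormal basis that begins with $w,u$. Its diagonal entries are $\mathbb E[T(y)s^2]$, $\mathbb E[T(y)t^2]$ and copies of $\mathbb E[T(y)]$. Whenever $y\ne0$ we have $s>\max\{1,|t|\}$. Thus the first entry is strictly largest unless $T(y)=0$ almost surely. ∎

*Proof of the lower bound in Theorem 1.4.* Apply Lemma 5.1 with $\varphi=1/(16C_1\alpha)$, which is allowed when $c$ is small. Then
$$\alpha\,\mathrm{OPT}+\varepsilon\le\tfrac54\varepsilon,\qquad\|G\|^2\ge\tfrac9{16}V,\qquad k+1=\Omega(\ell/\alpha^2),\qquad k+1\le\ell .$$

Choose $\lfloor e^{\sqrt n/5}\rfloor$ unit vectors $u\perp w$ whose pairwise inner products have absolute value at most $n^{-1/4}$. Random vectors work with positive probability. Each $u$ gives an instance with conditional mean $G_u=G(s,\langle u,x'\rangle)$. On all these instances, every PCA query may be answered by $w$.

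Expanding $G$ in the polynomials $H_j(t)$, $j>k$, gives $|\langle G_u,G_{u'}\rangle|\le\tau^2\|G\|^2$ for $u\ne u'$, where $\tau=n^{-(k+1)/8}$. Suppose that $\|q\|\le1$ and that $m\ge1$ of the vectors satisfy $|\langle G_u,q\rangle|>2\tau\|G\|$. Cauchy–Schwarz, applied to the signed sum of these $G_u$, gives $4m^2\tau^2\le m+m^2\tau^2$. Since $d\ge\ell^3$, this implies $m\le\tau^{-2}\le e^{\sqrt n/10}$.

Now argue as in Theorem 4.1, with $u$ uniform. Suppose there are fewer than $e^{\sqrt n/10}/20$ CSQs, of tolerance at least $\tau\ge2\tau\|G\|$. For at least $80\%$ of the vectors $u$, every CSQ may be answered by $0$, and the output satisfies
$$L(h)\ge\|G_u-h\|^2\ge(1-4\tau^2)\|G\|^2\ge2\varepsilon. \qquad∎$$

**Consequence for Algorithm 1 of [11].** Apart from thresholded PCA, that algorithm uses linear regression, gradient steps and comparisons of losses. All of these are correlational. Its label truncation is inactive on our bounded labels when $d$ is large. So, at any inverse polynomial tolerance, its ratio is $\Omega(\sqrt{\ell/\ln\ell})$. With exact expectations, every run of its two-phase subroutine on our instance starts at $\pm w$ and stays there.

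These statements concern the query model and the population dynamics, and we do not analyze sampling noise. Theorem 1.4 does not cover algorithms that use eigenvectors other than the top one.

## A Related works

**Learning from a warm start.** In well-specified single-index models, the hard part is typically to reach constant correlation, after which descent is fast [3]. Theorem 1.1 shows that this fails for one ReLU with adversarial labels.

Diakonikolas, Kane and Ma [8] analyze projected gradient descent from angle $\theta$. For a ReLU, their bound evaluates to a ratio of $\varepsilon^{-2\tan^2(\theta/2)-o(1)}$, and $2\tan^2(\theta/2)>\kappa$. The smoothed gradient of [15] is governed by $\|U_{\cos\theta}\sigma'\|^2$, which is our $p\mu_1$. The upper bound in Theorem 1.1 is thus close to their analysis. We know of no earlier CSQ lower bound for this problem with a warm start.

**General statistical queries.** Liu, Wang and Yan [13] attain every fixed ratio above one in polynomial time. Our lower bounds therefore cannot extend to all SQ algorithms.

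**Techniques.** Deleting low Hermite degrees is the method of [9, 11]. Degree relative to known directions appears in [1, 6]. Lemma 2.1(a) is a conditional form of the level-$k$ inequalities [14]. Bounding high moments of a query over a random hidden direction follows [10], and the kernels $W_j$ are a Gaussian counterpart of the spherical harmonic decomposition in [12]. The gradient matrix in Refine comes from [7]. PCA with a threshold on the labels is used in [4, 11].

## B Omitted proofs from Section 3

*Proof of Lemma 3.3.* If $b>0$, then $\mu_k\ge1/2$ by (2). So let $b=-B$.

**(a)** Put $\Lambda=B^2/2\le\ell$ and
$$\Psi(\xi)=\psi_\varphi(e^{-\xi})=\frac2{1+\cos^2\varphi+e^{-\xi}\sin^2\varphi}-1,\qquad\xi\ge0 .$$
Differentiation gives
$$\Psi(0)=0,\qquad\Psi'(0)=\tfrac12\sin^2\varphi,\qquad0\le\Psi'(\xi)\le2e^{-\xi},\qquad-2\le\Psi''\le0. \tag{6}$$
Let $M(\xi)=\mathbb Ee^{-\xi J}$. The two parts of Lemma 2.1 give, uniformly in $\xi\ge0$,
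$$\ln M(\xi)=-\Lambda\Psi(\xi)+O(\ln\ell).$$

Put $\xi_0=\ell^{-1/3}$, $D=3\ell^{2/3}$ and $j_\xi=\Lambda\Psi'(\xi)$. For $\xi\ge\xi_0$, consider the tilted law $\mathbb P_\xi[J=j]=e^{-\xi j}\,\mathbb P[J=j]/M(\xi)$. By Taylor's theorem,
$$\mathbb E_\xi\,e^{\pm\xi_0(J-j_\xi)}=\frac{M(\xi\mp\xi_0)}{M(\xi)}\,e^{\mp\xi_0j_\xi}\le e^{\Lambda\xi_0^2+O(\ln\ell)}\le e^{2\ell^{1/3}} .$$
Markov's inequality gives $\mathbb P_\xi[|J-j_\xi|<D]\ge1/2$.

Take the least $\xi\ge\xi_0$ with $j_\xi\le k-D$. By (6), it exists and is $O_\beta(1)$. Undoing the tilt,
$$\mu_k\ge\mathbb P[|J-j_\xi|<D]\ge\tfrac12M(\xi)\,e^{\xi(j_\xi-D)} .$$
If $\xi=\xi_0$, the right side is at least $e^{-O(\ell^{2/3})}$, which suffices because $\Gamma\ge0$. Otherwise $j_\xi=k-D$. Since $\psi_\varphi\le\psi_\theta$, we get
$$\ln(1/\mu_k)\le\Lambda\Psi(\xi)-k\xi+O_\beta(\ell^{2/3})\le\ell\big[\psi_\theta(e^{-\xi})-2\beta\xi\big]+O_\beta(\ell^{2/3}).$$
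The bracket is at most $\Gamma(\theta,\beta)$.

**(b)** Since $\gamma>1/4$, (1) provides $\xi=\xi(\gamma)\ge1$ with $\Phi(-\sqrt{\xi/2+1})\ge2e^{-\gamma\xi}$.

If $B^2\sin^2\varphi\le2\xi^2$, then $\mu_k\ge\Phi(-\sqrt2\,\xi)$ by (2). Otherwise take $r=1-\xi/(B^2\sin^2\varphi)$. Then
$$B^2\psi_\varphi(r)=\frac{\xi}{2-\xi/B^2}\le\frac\xi2+1,\qquad r^k\le e^{-\gamma\xi}.$$
Lemma 2.1(b) gives $2e^{-\gamma\xi}\le\mathbb Er^J\le\mu_k+r^k$. Hence $\mu_k\ge e^{-\gamma\xi}$. ∎

## C Putting things together

*Proof of Theorem 1.1, upper bound.* Run Refine$(w,1)$ and Fit. Put $q=e^{-B^2/2}\ge\varepsilon$. By (2), $1/\mu_1=O(\sqrt\ell\,q^{-\kappa})$, which gives the ratio.

For the loss bound, note that $\|f\|^2\le4q$; when $b>0$ this holds because an optimal ReLU has norm at most $2$. Also
$$\min\{\mathrm{OPT}\,q^{-\kappa},\ q\}\le\mathrm{OPT}^{1/(1+\kappa)},\qquad\frac1{1+\kappa}=\frac{1+\cos^2\theta}2 .$$
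Now apply (3). ∎

*Proof of Theorem 1.2, and of the lower bound in Theorem 1.1.* By (6), $\Gamma(\theta,\beta)>0$ exactly when $\beta<\frac14\sin^2\theta$. The first claim of part 1 follows from (3) and Lemma 3.3(a). The second follows from Theorem 3.4 with $\frac14<\gamma<\min\{1,\beta/\sin^2\theta\}$.

For part 2 we also allow $\beta=0$. Choose $r\in(0,1]$ and $\beta'>\beta$ with
$$\psi_\theta(r)+2\beta'\ln r\ge\Gamma-\eta/2 .$$
Then choose $\zeta\in(0,\frac14]$ with $(1-2\zeta)\beta'>\beta$. Put $\varphi=\theta-2/B$, $k=\lceil2\beta'\ell\rceil$ and $\alpha=\varepsilon^{-\Gamma+\eta}$. We have
$$r^{-k}e^{-\psi_\varphi(r)B^2/2}\le\varepsilon^{\Gamma-\eta/2-o(1)},$$
so (4) holds when $d\ge\varepsilon^{-C}$. The tolerance in Theorem 4.1 is at most $d^{-(1-2\zeta)\beta'\ell}\le\varepsilon^4d^{-\beta\ell}$. Since $\alpha\,\mathrm{OPT}+\varepsilon<2\varepsilon$, part 2 follows.

The case $\beta=0$ is the lower bound on the ratio in Theorem 1.1. Applying it with a small $\eta'$ in place of $\eta$ gives instances with $\mathrm{OPT}\le\varepsilon^{1+\kappa-\eta'}$. On these instances $\mathrm{OPT}^{1/(1+\kappa)+\eta}+\varepsilon<2\varepsilon$, which gives the lower bound on the loss. ∎

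*Proof of Theorem 1.3.* The upper bound is Theorem 3.4 with $\gamma=1$. For the lower bound, take
$$\varphi=\theta-2/B\ge\theta/2,\qquad r=\tfrac12,\qquad\zeta=\tfrac14,\qquad k=\lfloor\theta^2\ell/200\rfloor .$$
Then $\psi_\varphi(r)B^2/2\ge\theta^2\ell/80$. So (4) holds for $\alpha\le e^{\theta^2\ell/800}$ once $\theta^2\ell$ is large. Theorem 4.1 gives the claim with $c=1/800$. ∎

*Proof of Theorem 1.4, upper bound.* For each power of two $y_0\in[\varepsilon,1]$, obtain $w$ by thresholded PCA and run Refine$(w,1)$. Finish with Fit. The sign of $w$ does not matter for the analysis of Refine, so we take $\varphi=\angle(w,v)\le\pi/2$.

We work under Assumption 3.1. By (2) and (3), we may assume that $B$ exceeds any given constant. Put $\delta=c_2\sqrt{\ln B}/B$, for a small constant $c_2$. If $\mathrm{OPT}\ge\delta\|f\|^2$, then (3) gives ratio $O(1/\delta)=O(\sqrt{\ell/\ln\ell})$.

Otherwise consider the threshold $y_0\in[a/(2B),a/B]$. By (1), $\mathrm{OPT}/y_0^2=O(\delta p)$. As in [11], split the event $\{|y|\ge y_0\}$ into $E_0$, where $z<B$, and $E_1$, where $z\ge B$. Let $M_i=\mathbb E[\mathbf 1_{E_i}xx^\top]$. Markov's inequality gives
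$$\mathbb P[E_0]=O(\delta p),\qquad\mathbb P[E_1]\ge\Phi(-B-2/B)-O(\delta p)=\Omega(p).$$

An event of probability at most $q\le1/e$ carries $O(q\ln(1/q))$ of the second moment of a standard Gaussian. Hence $\|M_0\|_{\rm op}=O(\delta B^2p)$.

Next, $m:=v^\top M_1v=\Theta(B^2p)$. For a unit vector $e\perp v$ we have $e^\top M_1e\le p$, and so $|e^\top M_1v|=O(Bp)$. Therefore
$$\|M_0+M_1-m\,vv^\top\|_{\rm op}=O(\delta+1/B)\,m .$$
Fact 2.3 gives $B\sin\varphi=O(c_2\sqrt{\ln B}+1)$. For small $c_2$ and large $B$, (2) then gives $\mu_1\ge B^{-1/2}$. By (3), the ratio is $O(\sqrt B)$, which is $O(\sqrt{\ell/\ln\ell})$. ∎
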